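# An Objective Penalty Function Approach for Inequality Constrained Minimax Problems with a Superlinear Rate at Almost Every Shift

Claude

*Autonomous unpublished manuscript*

**Abstract** The objective penalty function method of Li, Wu and Long reduces a constrained minimax problem to a sequence of box constrained global minimizations. It fixes the constraint penalty parameter and updates the objective penalty parameter by bisection. We give a randomized update for the same subproblems, again solved exactly. For all continuous data it converges globally, and after $k$ subproblems it encloses the optimal value in an interval of width at most $2^{-k+o(k)}$. Suppose there are $m$ objective functions, $|J|$ inequality constraints and no equality constraints. Then, for almost every choice of additive constants in these functions, the width is at most $\exp(-\theta k\log k+O(k\log\log k))$ with probability one, where $\theta=2/\max\{4,m+|J|-1\}$. No convexity, differentiability or constraint qualification is assumed. As a function of $m+|J|\ge2$, the exponent $\theta$ is best possible among updates that see only the optimal value and the epigraph variable returned by each subproblem. This remains true for data with any prescribed finite number of continuous derivatives, if the number of variables is large enough.

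**Keywords** Minimax problem · Objective penalty function · Global solution · Superlinear convergence · Lower bound

## 1 Introduction

We study the constrained minimax problem

$$\min_{x\in X_0}\ F(x)=\max_{i\in I}f_i(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j\in J,\qquad h_l(x)=0,\ l\in L. \tag{P1}$$

Here $I=\{1,\dots,m\}$, the sets $J,L$ are finite, $X_0\subset\mathbb R^n$ is a compact box, and all functions are continuous. We assume that the feasible set $X$ is nonempty and write $t^*$ for the optimal value.

One may treat $F$ directly as a nonsmooth function, smooth it, or pass to the equivalent problem

$$\min_{x\in X_0,\ t\in\mathbb R}\ t\quad\text{s.t.}\quad f_i(x)\le t,\ i\in I,\qquad g_j(x)\le0,\ j\in J,\qquad h_l(x)=0,\ l\in L. \tag{P2}$$

References for all three approaches are given in [1]. We take the third.

The classical quadratic penalty method drives its parameter to infinity. Morrison [2] avoided this by penalizing the deviation of the objective from a trial level $M$, which is then updated. The idea was developed in [3–5]. For (P2), Li, Wu and Long [1] introduced

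$$E(x,t;M,\rho)=\tfrac12[(t-M)^+]^2+\frac\rho2\Big\{\sum_{i\in I}[(f_i(x)-t)^+]^2+\sum_{j\in J}[g_j^+(x)]^2+\sum_{l\in L}h_l^2(x)\Big\}.$$

Their main result [1, Theorem 2.3] concerns $C^1$ data and a fixed $\rho>0$. If $E$ is minimized globally over a box and $M$ is updated by bisection, then every limit point of the minimizers solves (P2). The proof encloses $t^*$ in an interval of width $O(2^{-k})$ after $k$ subproblems.

Updating $M$ is a root-finding problem, and faster rates are known when it has additional structure. Aravkin et al. [6] prove superlinear convergence of exact Newton and secant updates for convex problems with a nondegenerate root. Ma, Ma and Sun [7] analyze a secant update for a semismooth value function with nonsingular generalized derivative. Wang, Chen and Xia [8] show that the optimal error is $\exp(-k\log k+O(k))$ for concave decreasing functions whose slopes are bounded away from zero and infinity. For general root finding, bisection is optimal in the worst case [9], although it can be beaten on average over suitable random functions [10, 11]. Generic regularity theorems such as [12] rest on Sard's theorem and need smoothness that grows with $n$. We know of no superlinear rate for the general nonconvex problems treated in [1].

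We obtain such a rate for all continuous inequality constrained data and almost every *shift* $u\in\mathbb R^{m+|J|}$. The shifted problem is obtained by replacing $f_i$ with $f_i-u_i$ and $g_j$ with $g_j-u_j$, each function having its own component of $u$. Put

$$d=\max\{4,\ m+|J|-1\},\qquad \theta=2/d. \tag{1.1}$$

Our algorithm uses the subproblems of [1], solved exactly, with fixed $\rho$. The results are as follows.

- For every problem (P1), the conclusion of [1, Theorem 2.3] holds, and the bisection rate is kept up to a lower order term in the exponent (Theorem 2.1).
- If $L=\emptyset$, then for almost every feasible shift, with probability one, a feasible point with certified gap $\varepsilon$ is found within $(\theta^{-1}+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ subproblems (Theorem 2.2).
- For $m=1$ and every $|J|\ge1$, no update based on the returned values of $E$ and $t$ guarantees a larger exponent than $\theta$ (Theorem 3.1).

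The proof views a subproblem as a distance query to a Lipschitz surface, as in sphere tracing [13]. That a Lipschitz graph is nearly flat at most scales is an idea of Dorronsoro [14] and Jones [15]. We prove a form of it for distance queries, and this produces the exponent $2/d$. The lower bound uses the standard device of averaging over random instances, one of which is a random function of Takagi type.

Section 2 gives the algorithm and its rates. Section 3 gives the worst-case examples, and Section 4 concludes. Throughout, $\log$ is the natural logarithm, and $|\cdot|$ denotes Euclidean norm, Lebesgue measure or cardinality. Constants $C,c>0$ may change from line to line.

## 2 A Randomized Penalty Function Approach

Fix $\rho>0$, a point $x_0\in X$, and numbers $a_0<t^*$ and $b_0\ge F(x_0)$. For a level $M\in[a_0,b_0]$, consider

$$V(M)=\min\{E(x,t;M,\rho):\ (x,t)\in X_0\times[a_0,b_0]\},\qquad v(M)=\sqrt{2V(M)}. \tag{PM}$$

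The first proposition is essentially contained in [1, Theorems 2.1 and 2.2].

**Proposition 2.1** *Let $M\in[a_0,b_0]$.*

(i) *We have $V(M)\le\frac12[(t^*-M)^+]^2$. Moreover, $V(M)=0$ if and only if $M\ge t^*$. In that case every minimizer satisfies $x\in X$ and $F(x)\le M$.*

(ii) *The minimum and the largest minimizing $t$ do not change if $t$ ranges over $\mathbb R$.*

*Proof* Evaluating $E$ at a solution of (P2) gives the inequality. Also, $E=0$ exactly when $(x,t)$ is feasible for (P2) and $t\le M$. This proves (i). Raising $t$ from below $M$ to $M$ does not increase $E$, and by (i) no point with $t>\max\{M,t^*\}$ is optimal. This proves (ii). □

When $L=\emptyset$, let $\Phi=((f_i)_{i\in I},(g_j)_{j\in J})$ be the unshifted data, and set

$$K=\Phi(X_0)+\mathbb R_+^{m+|J|},\qquad e=(\underbrace{1,\dots,1}_{m},0,\dots,0).$$

**Proposition 2.2** *Let $L=\emptyset$ and $m+|J|\ge2$. There is an invertible linear map $A$ such that $|Ae|\le1$ and $AK$ is the epigraph of a Lipschitz function on $\mathbb R^{m+|J|-1}$. For every feasible shift $u$,*

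$$t^*=\min\{t:\ u+te\in K\},\qquad v(M)=\operatorname{dist}(A(u+Me),AK).$$

*Proof* The formula for $t^*$ follows from the definition of $K$. Minimizing first over $x$ and using Proposition 2.1(ii), we get

$$2V(M)=\min_{t\in\mathbb R}\big\{[(t-M)^+]^2+\rho\operatorname{dist}(u+te,K)^2\big\}. \tag{2.1}$$

The distance is nonincreasing in $t$, so the positive part may be dropped. Hence $v(M)$ is the distance from $u+Me$ to $K$ in the norm

$$\|z\|^2=\min_{\tau}\{\tau^2+\rho|z+\tau e|^2\}.$$

This is a positive definite quadratic form, and $\|e\|\le1$.

Choose $A$ so that $|Az|=\|z\|$ and $A(1,\dots,1)$ points along the positive last axis. The set $AK$ is closed and nonempty. It is invariant under addition of a cone that contains this axis direction in its interior. It is bounded below on every vertical line, because $K$ lies in a translate of the orthant. Therefore it is the epigraph of a Lipschitz function. □

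### 2.1 A Penalty Function Algorithm for a Global Solution

The algorithm maintains an interval $[a,b]$ with $a<t^*\le b$, and a feasible point $\bar x$ with $F(\bar x)\le b$. To *solve at $M$* means to compute a global minimizer $(x,t)$ of (PM) and then update as follows.

- If $V(M)>0$, set $a:=\max\{a,M\}$.
- If $V(M)=0$ and $M<b$, set $b:=M$ and $\bar x:=x$.

To *bisect* means to solve at $(a+b)/2$. Proposition 2.1 shows that these operations preserve the stated properties of $a,b,\bar x$.

The algorithm works in rounds $p=1,2,\dots$, with parameters

$$\lambda_p=\min\{\tfrac12,\ p^{-\theta}\log^3(p+2)\},\qquad N_p=\lceil\log(p+2)\rceil .$$

Each occurrence of $\omega$ below is a new independent random number, uniform on $[1,2]$. We call the method the randomized objective penalty function (ROPF) algorithm.

**ROPF Algorithm:**

**Step 0** Set $a:=a_0$, $b:=b_0$, $\bar x:=x_0$. Bisect until $b-a\le1$. Set $\Delta_1:=1$ and $p:=1$.

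**Step 1** Write $\delta_i=\lambda_p^i\Delta_p$ and set $T_0:=(a+b)/2$. Solve at $M':=\max\{a_0,T_0-\omega\delta_{-2}\}$, and set $\hat c:=v(M')/(T_0-M')$.

**Step 2** For $i=0,\dots,N_p-1$, let $M$ be the projection of $T_i-\omega\delta_i$ onto $[M',b]$. Solve at $M$, and set $T_{i+1}:=M+v(M)/\hat c$.

**Step 3** Solve at the projections of the two numbers $T_{N_p}\pm\delta_{N_p}/2$ onto $[a,b]$.

**Step 4** Set $\Delta_{p+1}:=\delta_{N_p}$. Bisect while $b-a>\Delta_{p+1}$. Set $p:=p+1$ and go to Step 1.

Round $p$ starts with $b-a\le\Delta_p$. Thus $M'\le a<t^*$ and $\hat c>0$, so the algorithm is well defined. The numbers $\Delta_p$ depend only on $\theta$, and

$$\sum_{l\le p}N_l=p\log p+O(p),\qquad \log\frac1{\Delta_{p+1}}=\theta p\log^2p+O(p\log p\log\log p). \tag{2.2}$$

Let $M_k$ and $(x_k,t_k)$ be the level and the minimizer of the $k$th subproblem. Let $a_k,b_k,\bar x_k$ be the values after it is solved.

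**Theorem 2.1** *For every problem* (P1) *with continuous data and every outcome of the random draws, the following hold.*

(i) *$\bar x_k\in X$ and $F(\bar x_k)-t^*\le b_k-a_k\le2^{-k+O(k/\log k)}$.*

(ii) *The sequence $\{(x_k,t_k)\}$ is bounded, and each of its limit points is a global solution of* (P2).

*Proof* (i) Round $l$ uses $N_l+3$ subproblems in Steps 1–3 and at most $1+\log_2(\Delta_l/\Delta_{l+1})$ in Step 4. If the $k$th subproblem belongs to round $p+1$, then (2.2) gives

$$k\le\log_2(1/\Delta_{p+1})+O(p\log p)=\big(1+O(1/\log p)\big)\log_2(1/\Delta_{p+1}).$$

In particular $\log k=O(\log p)$. Since $b_k-a_k\le\Delta_{p+1}$, the bound follows.

(ii) Every level in round $p$ is within $3\Delta_p/\lambda_p^2$ of $t^*$, so $M_k\to t^*$. By Proposition 2.1, $E(x_k,t_k;M_k,\rho)\to0$. The minimizers lie in a compact box. Any limit point $(x,t)$ has $E(x,t;t^*,\rho)=0$, so it is feasible with $t\le t^*$. □

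### 2.2 The Rate at Almost Every Shift

Step 2 works well when $v(t^*-s)/s$ is nearly constant over the scales $s$ used in a round. The next lemma bounds how often this fails.

Let $\varphi:\mathbb R^d\to\mathbb R$ be $\Lambda$-Lipschitz with compact support, where $d\ge4$ and $\Lambda\ge1$. Let $\Gamma$ be its graph and $y(\xi)=(\xi,\varphi(\xi))$. Fix $\bar e\in\mathbb R^{d+1}$ with $|\bar e|\le1$, and define

$$D(\xi,s)=\frac{\operatorname{dist}(y(\xi)-s\bar e,\Gamma)}{s},\qquad \gamma(w)=\frac{|\langle(-w,1),\bar e\rangle|}{\sqrt{1+|w|^2}}\quad(w\in\mathbb R^d).$$

Thus $\gamma(w)$ is the value that $D$ takes for a plane of slope $w$. The function $\gamma$ is Lipschitz.

Let $\varphi_R$ be the convolution of $\varphi$ with the Gaussian density of covariance $R^2\,\mathrm{Id}$. Then

$$|\varphi-\varphi_R|\le CR,\qquad |\nabla\varphi_R|\le\Lambda,\qquad |\nabla^2\varphi_R|\le C/R .$$

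We use the Sobolev–Poincaré inequality [16]. For a cube $S\subset\mathbb R^d$ and a Lipschitz function $\psi$ with mean $\psi_S$ on $S$,

$$\|\psi-\psi_S\|_{L^{2d/(d-2)}(S)}\le C_d\|\nabla\psi\|_{L^2(S)}. \tag{2.3}$$

**Lemma 2.1** *There is $C_0=C_0(d,\Lambda)$ such that, whenever $0<\mu\le1$, $0<r\le\mu s$ and $s\le\mu R$,*

$$\big|\{\xi:\ |D(\xi,s)-\gamma(\nabla\varphi_R(\xi))|>C_0\mu\}\big|\le C_0\,\mu^{-d/2}\,\|\nabla\varphi_r-\nabla\varphi_R\|_{L^2}^2 .$$

*Proof* Both sides scale in the same way, so we may take $s=1$. Tile $\mathbb R^d$ by unit cubes. Fix one of them, $Q$, and let $Q^*$ be the concentric cube of side 5. Let $w$ be the value of $\nabla\varphi_R$ at the center. Let $\psi$ be $\varphi_r-\varphi_R$ minus its mean on $Q^*$, and put $W=\int_{Q^*}|\nabla\psi|^2$.

On $Q^*$ we have $|\nabla\varphi_R-w|\le C\mu$ and $|\varphi-\varphi_r|\le C\mu$. Hence

$$|\varphi(\zeta)-\varphi(\xi)-\langle w,\zeta-\xi\rangle|\le|\psi(\zeta)|+|\psi(\xi)|+C\mu\qquad(\xi,\zeta\in Q^*). \tag{2.4}$$

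Define

$$B=\{\zeta_0\in Q^*:\ |\psi(\zeta)|>\mu+\tfrac15|\zeta-\zeta_0|^2\text{ for some }\zeta\in Q^*\}.$$

*We first prove that $|B|\le C\mu^{-d/2}W$.* For $\sigma>0$, let $B_\sigma$ be the set of points of $Q^*$ within distance $\sqrt{10\sigma}$ of $\{\zeta\in Q^*:|\psi(\zeta)|>\sigma\}$. Choosing $\sigma=2^l\mu$ with $\sigma<|\psi(\zeta)|\le2\sigma$ shows that $B\subset\bigcup_{l\ge0}B_{2^l\mu}$. The function $\psi$ is $2\Lambda$-Lipschitz with mean zero on $Q^*$, so only $\sigma\le C$ can contribute.

Split $Q^*$ into equal cubes $S$ of side comparable to $\sqrt\sigma$. Call $S$ marked if $|\psi|>\sigma$ somewhere in $S$. Then $|B_\sigma|$ is at most a constant times the total volume of the marked cubes. In a marked cube, the Lipschitz bound gives $|\psi|>\sigma/2$ on a subset of measure at least $c\sigma^d$. There are two cases.

- If $|\psi_S|>\sigma/4$, then $\int_S\psi^2\ge\sigma^2|S|/16$.
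- Otherwise $|\psi-\psi_S|>\sigma/4$ on that subset. Then (2.3) gives $\int_S|\nabla\psi|^2\ge c\sigma^2\sigma^{d-2}\ge c\sigma^{d/2}|S|$.

By (2.3) and Hölder's inequality on $Q^*$, we have $\int_{Q^*}\psi^2\le CW$. Summing over the marked cubes and using $d\ge4$, we obtain

$$|B_\sigma|\le C(\sigma^{-2}+\sigma^{-d/2})W\le C\sigma^{-d/2}W.$$

Summing over $\sigma=2^l\mu$ proves the claim.

*We next compare distances.* For $\xi\in Q$, let $\Pi$ be the plane of slope $w$ through $y(\xi)$, and let $z=y(\xi)-\bar e$. Then $\operatorname{dist}(z,\Pi)=\gamma(w)\le1$. The projection of $z$ onto $\Pi$ lies over $\xi+\alpha_Q$, where $|\alpha_Q|\le1$ and $\alpha_Q$ does not depend on $\xi$.

Suppose that $\xi\notin B$ and $\xi+\alpha_Q\notin B$. By (2.4), for $\zeta\in Q^*$ the vertical distance between $\Gamma$ and $\Pi$ over $\zeta$ is at most

$$C\mu+\tau^2/5,\qquad\text{where }\tau=|\zeta-\xi-\alpha_Q|.$$

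Taking $\tau=0$ gives $D(\xi,1)\le\gamma(w)+C\mu$.

Conversely, let $y(\zeta)$ be a point of $\Gamma$ nearest to $z$. Since $|y(\zeta)-z|\le1$, we have $|\zeta-\xi|\le2$, so $\zeta\in Q^*$ and $\tau\le3$. The distance from $z$ to the point of $\Pi$ over $\zeta$ is at least

$$\sqrt{\gamma(w)^2+\tau^2}\ge\gamma(w)+\tau^2/5.$$

Hence $D(\xi,1)\ge\gamma(w)-C\mu$.

Finally, $|\gamma(w)-\gamma(\nabla\varphi_R(\xi))|\le C\mu$. Thus the exceptional points in $Q$ have measure at most $2|B|$. The cubes $Q^*$ have bounded overlap, so summing over $Q$ completes the proof. □

We also use Kronecker's lemma: if $Y_p\ge0$, the sequence $w_p>0$ eventually increases to infinity, and $\sum Y_p/w_p<\infty$, then $\sum_{l\le p}Y_l=o(w_p)$.

**Theorem 2.2** *Let $L=\emptyset$, let all $f_i,g_j$ be continuous, and fix $\rho>0$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{m+|J|}$ with the following property. Let $u\notin\mathcal N$ be a shift for which the problem is feasible. Then, for any admissible $x_0,a_0,b_0$, the ROPF algorithm satisfies with probability one*

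$$F(\bar x_k)-t^*\le b_k-a_k\le\exp\big(-\theta k\log k+O(k\log\log k)\big).$$

*Proof* If $m+|J|<5$, append constraints $0\le u_j$ with $u_j\in(0,1)$. They change neither $V$ nor the run of the algorithm. By Fubini's theorem it therefore suffices to treat $m+|J|=d+1$.

By Proposition 2.2, $AK$ is the epigraph of a Lipschitz function $\varphi$ on $\mathbb R^d$. Put $\bar e=Ae$. The point $A(u+t^*e)$ lies on the graph, say at $y(\xi)$, and

$$v(t^*-s)=s\,D(\xi,s)\qquad(0<s\le t^*-a_0). \tag{2.5}$$

For $s\le1$, the value $D(\xi,s)$ depends only on $\varphi$ within distance 2 of $\xi$. We may therefore restrict $\xi$ to a fixed ball, cut $\varphi$ off outside a larger ball, and take a countable union of null sets at the end. So assume that $\varphi$ has compact support.

*(a) The exceptional set.* Put

$$\mu_p=p^{-\theta}\log^2(p+2),\qquad \gamma_p(\xi)=\gamma(\nabla\varphi_{\Delta_{p-1}}(\xi)).$$

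Call $s$ *bad* for $(\xi,p)$ if $|D(\xi,s)-\gamma_p(\xi)|>C_0\mu_p$. With $\delta_i=\lambda_p^i\Delta_p$, define

$$\beta_p(\xi)=\sum_{i\in\{-2,0,1,\dots,N_p-1\}}\delta_i^{-1}\,\big|\{s\in[\delta_i/2,\,5\delta_i/2]:\ s\text{ is bad for }(\xi,p)\}\big|.$$

Both $\lambda_p$ and $\mu_p$ are $p^{-\theta+o(1)}$, and $N_p\to\infty$. So for $p\ge p_0$, all these $s$ satisfy $\Delta_{p+2}\le\mu_ps$ and $s\le\mu_p\Delta_{p-1}$. Since $\mu_p^{-d/2}\le p/\log^4p$, Lemma 2.1 and Fubini's theorem give

$$\int\beta_p(\xi)\,d\xi\le\frac{Cp}{\log^3p}\,\mathcal E_p,\qquad \mathcal E_p=\|\nabla\varphi_{\Delta_{p+2}}-\nabla\varphi_{\Delta_{p-1}}\|_{L^2}^2 .$$

At each frequency, the Fourier multipliers $\chi_p$ of Gaussian smoothing at scale $\Delta_p$ increase with $p$ and lie in $[0,1]$. Hence $\sum_p(\chi_{p+2}-\chi_{p-1})^2\le3$. Plancherel's theorem now gives $\sum_p\mathcal E_p\le3\|\nabla\varphi\|_{L^2}^2$. Consequently, for almost every $\xi$,

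$$\sum_{p\ge p_0}\frac{\log^3p}{p}\,\beta_p(\xi)<\infty,\qquad \gamma_p(\xi)\to\gamma(\nabla\varphi(\xi)). \tag{2.6}$$

The limit holds at every Lebesgue point of $\nabla\varphi$.

Let $P$ be the orthogonal projection onto $\bar e^{\perp}$. The map $\xi\mapsto Py(\xi)$ is Lipschitz between $d$-dimensional spaces. Where $\varphi$ is differentiable, its derivative is singular exactly when $\gamma(\nabla\varphi(\xi))=0$. By the area formula [16], it sends both null sets and this singular set to null sets. Since $Py(\xi)=PAu$, for almost every feasible $u$ the corresponding $\xi$ satisfies (2.6) and $\gamma(\nabla\varphi(\xi))>0$. Fix such a $u$.

*(b) Rounds without bad scales.* Let $p$ be large. Suppose that none of the distances $s=t^*-M'$ and $s=t^*-M$ in Steps 1 and 2 is bad.

We have $|T_0-t^*|\le\delta_0/2$. Since $a_0<t^*$, for large $p$ the maximum in Step 1 is attained by its second entry. The distance $s=t^*-M'$ then lies in $[\delta_{-2}/2,5\delta_{-2}/2]$, and $s/(T_0-M')=1+O(\lambda_p^2)$. Using (2.5), the positive limit of $\gamma_p(\xi)$, and $\mu_p=o(\lambda_p)$, we get

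$$\hat c=\gamma_p(\xi)\,(1+o(\lambda_p)).$$

Assume inductively that $|T_i-t^*|\le\delta_i/2$. Then

$$s=t^*-T_i+\omega\delta_i\in[\delta_i/2,\,5\delta_i/2].$$

The projection in Step 2 is inactive, because $M'\le t^*-\frac72\delta_0$ and $b\ge t^*$. Therefore

$$|T_{i+1}-t^*|=s\,\Big|\frac{D(\xi,s)}{\hat c}-1\Big|\le\tfrac52\,\delta_i\,o(\lambda_p)<\delta_{i+1}/2 .$$

The $o(\lambda_p)$ terms are uniform in $i$ and in the draws. Step 3 now yields $b-a\le\delta_{N_p}$, so Step 4 does not bisect.

*(c) Counting subproblems.* Let $Y_p=1$ if round $p$ bisects, and $Y_p=0$ otherwise. Condition on a history in which the current round has not yet met a bad distance. By (b), the next distance is uniform on a subinterval of $[\delta_i/2,5\delta_i/2]$ of length $\delta_i$, where $i=-2$ in Step 1. A union bound over the first bad distance gives $\mathbb E Y_p\le\beta_p(\xi)$ for large $p$.

By (2.6) and Kronecker's lemma, almost surely

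$$\sum_{l\le p}Y_l=o(p/\log^3p).$$

Round $l$ uses $O(\log^2(l+1))$ bisections, so the first $p$ rounds use $o(p)$ bisections in total. If the $k$th subproblem belongs to round $p+1$, then (2.2) gives $k=p\log p+O(p)$. Hence

$$\log\frac1{b_k-a_k}\ge\log\frac1{\Delta_{p+1}}=\theta k\log k+O(k\log\log k).\qquad\square$$

**Remark 2.1** Theorem 2.2 applies to equality constraints only after they are relaxed. For example, apply it to the two continuous functions $F$ and $G=\max_{j,l}\{g_j,|h_l|\}$. A shift of $F$ only translates the levels. So for almost every tolerance $\eta>0$, the problem $\min\{F(x):x\in X_0,\ G(x)\le\eta\}$ is solved with $\theta=1/2$, whatever the number of functions. The price is that $E$ is then generally nonsmooth, even for $C^1$ data.

## 3 Worst-Case Examples

Suppose the solver answers a level $M$ with $V(M)$ and the largest minimizing $t$. This is one admissible way of solving (PM).

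A *level rule* chooses a level $M_k\in[a_0,b_0]$ and an estimate $\hat t_k$ of $t^*$. Both are measurable functions of $u,\rho,a_0,b_0$, a random seed, and the first $k-1$ replies. The updates of [1] and of the ROPF algorithm are level rules. So is Morrison's update $M+v(M)$, and so are Newton and secant updates kept in $[a_0,b_0]$.

**Theorem 3.1** *Let $m=1$, $|J|\ge1$, $L=\emptyset$, $\rho>0$, and let $q\ge1$ be an integer. For every level rule there are $C^q$ data on a box $X_0=[0,1]^n$, with $n$ depending only on $q$ and $|J|$, for which the following holds. Draw $u$ uniformly from $[0,1]^{1+|J|}$, and start from $x_0=0$, $b_0=F(x_0)$, $a_0=b_0-|J|-1$. Then, with probability at least $1/2$ over $u$ and the seed,*

$$|\hat t_k-t^*|\ge\exp\big(-\theta k\log k-O(k\log\log k)\big)\quad\text{for all large }k, \tag{3.1}$$

*where $\theta$ is given by* (1.1).

The proof uses random data that are revealed one scale at a time. Put $Q_p=\log^3(p+2)$.

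**Lemma 3.1** *Let $\theta\ge0$. Consider a random problem and a filtration $(\mathcal F_p)_{p\ge0}$ such that $u,a_0,b_0$ and the seed are $\mathcal F_0$-measurable. Let $\Omega_0$ be an event. Let $W_p=[Z_p-\varrho_p,Z_p+\varrho_p]$, where $Z_p$ is $\mathcal F_p$-measurable and the numbers $\varrho_p$ satisfy $\log(1/\varrho_p)=\theta p\log p+O(p\log\log p)$. Assume:*

(i) *the reply at every level outside $W_p$ is determined by $\mathcal F_p$;*

(ii) *$\mathbb P(\Omega_0\cap\{Z\in W_p\})\le C/Q_p$ for every $\mathcal F_{p-1}$-measurable $Z$;*

(iii) *$|t^*-Z_p|\le\varrho_p/2$ on $\Omega_0$.*

*Then* (3.1) *holds almost surely on $\Omega_0$.*

*Proof* Go through stages $p=1,2,\dots$ with a pending index $k$, initially 1. If $M_k$ or $\hat t_k$ lies in $W_p$, put $Y_p=1$ and keep $k$. Otherwise put $Y_p=0$ and $p_k=p$, and increase $k$ by one.

By (i) and induction, the pair pending at stage $p$ is $\mathcal F_{p-1}$-measurable. By (ii), $\mathbb E[1_{\Omega_0}Y_p]\le2C/Q_p$. Thus $\sum_pY_p\log(p+2)/p<\infty$ almost surely on $\Omega_0$, and Kronecker's lemma gives $\sum_{l\le p}Y_l=o(p/\log p)$.

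Hence every $p_k$ is defined, and $p_k=k+o(k/\log k)$. By (iii), $|\hat t_k-t^*|\ge\varrho_{p_k}/2$, which is (3.1). □

*Proof of Theorem 3.1* We first construct Lipschitz examples. The shift of the objective only translates the levels, so we include it in the seed and set it to zero.

Each example has the form

$$\min\ \varphi(x)\quad\text{s.t.}\quad x\le u,\qquad x\in[0,5]^{n'},$$

where $\varphi(0)=0$ and $\varphi$ is nonincreasing in each coordinate. Thus $t^*=\varphi(u)$ and $b_0=0$. Put $\kappa=\rho/(1+\rho)$. Eliminating $t$ gives

$$2V(M)=\min_xG(x),\qquad G(x)=\kappa[(\varphi(x)-M)^+]^2+\rho|(x-u)^+|^2 .$$

For a given $x$, the largest optimal $t$ is $M+\kappa(\varphi(x)-M)^+$. The reply is therefore determined by the minimizers of $G$ and the values of $\varphi$ there. For $M\ge t^*$ it is $(0,M)$.

For a small constant $\varepsilon_0\in(0,1/8]$, set

$$\varepsilon_p=\varepsilon_0\,\big(p\log^2(p+2)\big)^{-\theta},\qquad r_1=1,\qquad r_{p+1}=\frac{r_p}{2\lceil Q_p^2/\varepsilon_p\rceil}.$$

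Then $\log(1/r_p)=\theta p\log p+O(p\log\log p)$. Also, $\sum_p\varepsilon_p^{1/\theta}$ can be made as small as we wish by the choice of $\varepsilon_0$.

*Case 1: $|J|\le4$, so $\theta=1/2$.* Take $n'=1$. The remaining constraints are $0\le u_j$, and their shifts are included in the seed.

The cells of order $p$ are the intervals of the grid $r_p\mathbb Z$ in $[0,5]$. Give every cell $S$ an independent variable $U_S$, uniform on $[-1,1]$. Start with $\varphi^0(x)=-x$. On each cell $S$ of order $p$, the function $\varphi^{p-1}$ is affine. Call $S$ *active* if its slope there is in $[-5/4,-3/4]$. On $S$, define

$$\varphi^p(x)=\begin{cases}\varphi^{p-1}(x)+\varepsilon_pU_S\operatorname{dist}(x,\partial S),&S\text{ active},\\ \varphi^{p-1}(x),&\text{otherwise.}\end{cases}$$

The limit $\varphi$ has all difference quotients in $[-3/2,-1/2]$, and $|\varphi-\varphi^p|\le r_{p+1}$.

Let $S_p$ be the cell of order $p$ containing $u$, and let $\Omega_0$ be the event that every $S_p$ is active. Given $u$, the slopes $(\varphi^p)'(u)$ form a martingale starting at $-1$, with increments bounded by $\varepsilon_p$. Doob's inequality gives $\mathbb P(\Omega_0)\ge1-16\sum_p\varepsilon_p^2\ge1/2$.

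Let $\mathcal F_p$ be generated by $u$, the seed, and the $U_S$ with $S\not\subset S_{p+1}$. Put

$$Z_p=\varphi^p(u),\qquad \varrho_p=(6+5\rho)\,r_{p+1}.$$

Condition (iii) holds, and every level above $W_p$ exceeds $t^*$.

Now let $M$ lie below $W_p$, and put $s=t^*-M$ and $\sigma=s/(5+5\rho)$. Then $r_{p+1}<\sigma\le1$. The function $G$ is strictly decreasing on $[0,u]$. On $[u,u+\sigma]$ we have $\varphi-M\ge s/2$, so almost everywhere on this interval

$$G'\le-\kappa s/2+2\rho\sigma<0 .$$

All minimizers therefore lie in $[u+r_{p+1},5]$, where $\varphi$ is determined by $\mathcal F_p$. This proves (i).

Given $\mathcal F_{p-1}$, if $S_p$ is active then $Z_p$ is uniform on an interval of length $2\varepsilon_p\operatorname{dist}(u,\partial S_p)$. The event $\operatorname{dist}(u,\partial S_p)<r_p/Q_p$ has probability at most $2/Q_p$. Hence

$$\mathbb P(\Omega_0\cap\{Z\in W_p\})\le\frac2{Q_p}+\frac{\varrho_pQ_p}{\varepsilon_pr_p}\le\frac C{Q_p},$$

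which is (ii).

*Case 2: $|J|=d\ge5$, so $\theta=2/d$.* Take $n'=d$, and set

$$H_p=\varepsilon_pr_p,\qquad \alpha=\frac{\kappa\rho}{\kappa d+\rho},\qquad \ell_p^2=\frac{\alpha\,r_pH_p}{\kappa d^2+\rho d}\le1 .$$

Let $U_p$ be independent and uniform on $[1,2]$. Put $\eta_1=0$ and $\eta_{p+1}=\eta_p+H_pU_p$. Since $H_{p+1}\le H_p/2$, the limit $\eta_\infty$ satisfies $\eta_\infty-\eta_p\le4H_p\le r_p/2$. Define

$$\varphi(x)=-\sum_jx_j+\min\Big\{\eta_\infty,\ \inf_p\big[\eta_p+\operatorname{dist}(x,\ell_p\mathbb Z^d)\big]\Big\}. \tag{3.2}$$

The last term is 1-Lipschitz, so $\varphi$ is nonincreasing in each coordinate.

Let $\Omega_0$ be the event that $\operatorname{dist}(u,\ell_p\mathbb Z^d)\ge4H_p$ for all $p$. Its complement has probability at most

$$C\sum_p(H_p/\ell_p)^d\le C\sum_p\varepsilon_p^{d/2}\le1/2 .$$

On $\Omega_0$ we have $t^*=\eta_\infty-\sum_ju_j$.

Let $\mathcal F_p$ be generated by $u$, the seed, and $U_1,\dots,U_{p-1}$. Put

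$$Z_p=\eta_p-\sum_ju_j,\qquad \varrho_p=r_p.$$

Condition (iii) holds. For $p\ge2$, the variable $Z_p$ is conditionally uniform on an interval of length $H_{p-1}$, and $2r_p/H_{p-1}\le Q_{p-1}^{-2}$. This gives (ii). Every level above $W_p$ exceeds $t^*$.

It remains to consider a level $M$ below $W_p$. Put $s=Z_p-M$, so that $r_p<s\le d+2$. The quadratic

$$z\mapsto\kappa\Big(s-\sum_jz_j\Big)^2+\rho|z|^2$$

has minimum $\alpha s^2$, attained at $z^*=\frac{\kappa s}{\kappa d+\rho}(1,\dots,1)$. Round $u+z^*$ upward to a point $x\in\ell_p\mathbb Z^d$. This point lies in $[0,5]^d$. Using only the $p$th term of (3.2), we get

$$G(x)\le\alpha s^2+(\kappa d^2+\rho d)\ell_p^2=\alpha s^2+\alpha r_pH_p<\alpha(s+H_p)^2 . \tag{3.3}$$

On the other hand, consider any $x$ at which the minimum in (3.2) is not attained by one of the terms $1,\dots,p$. There $\varphi(x)\ge\eta_p+H_p-\sum_jx_j$. With $z=x-u$,

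$$G(x)\ge\kappa\Big[\Big(s+H_p-\sum_jz_j\Big)^+\Big]^2+\rho|z^+|^2\ge\alpha(s+H_p)^2 .$$

The last inequality holds because the middle expression is convex in $z$ and stationary at the minimizer of the corresponding quadratic. By (3.3), the reply is unchanged if only the terms $1,\dots,p$ are kept in (3.2). This proves (i).

In both cases, Lemma 3.1 gives (3.1) with probability at least $1/2$ over $\varphi$, $u$ and the seed. By Fubini's theorem, the same is true for some fixed $\varphi$.

*Passage to $C^q$ data.* By (2.1), both $t^*$ and the replies depend on the data $\Phi$ only through $K$. It suffices to realize the same $K$ with $C^q$ data.

Choose an integer $l$ with $2^l\ge3^{q+1}$. Put $n=ln'$, and let $\mathcal C\subset[0,1]^n$ be the product of $n$ middle-thirds Cantor sets. For each group of $l$ coordinates, halve and interleave their ternary digits, read the result as a binary number, and multiply by 5. This defines a surjection $\pi:\mathcal C\to[0,5]^{n'}$ with

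$$\pi(0)=0,\qquad |\pi(z)-\pi(z')|\le C|z-z'|^{q+1}.$$

The map $\Phi\circ\pi$ satisfies the same estimate. Whitney's extension theorem [17, Chap. VI] therefore extends it to a map $\Psi\in C^q(\mathbb R^n)$ with Lipschitz $q$th derivatives, whose derivatives of orders $1,\dots,q$ vanish on $\mathcal C$. In particular,

$$|\Psi(x)-\Phi(\pi(z))|\le C|x-z|^{q+1}\qquad(z\in\mathcal C).$$

Let $\vartheta$ be a regularized distance to $\mathcal C$ [17, Chap. VI]. It is comparable to $\operatorname{dist}(\cdot,\mathcal C)$ and smooth off $\mathcal C$, and its $j$th derivatives are $O(\vartheta^{1-j})$. Thus $\vartheta^{q+1}\in C^q$. For a large constant $C'$, set

$$\tilde\Phi=\Psi+C'\vartheta^{q+1}(1,\dots,1).$$

Then $\tilde\Phi=\Phi\circ\pi$ on $\mathcal C$. Also $\tilde\Phi(x)\ge\Phi(\pi(z))$ componentwise, where $z\in\mathcal C$ is nearest to $x$. Hence $\tilde\Phi([0,1]^n)+\mathbb R_+^{1+|J|}=K$ and $\tilde\Phi(0)=\Phi(0)$. □

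**Remark 3.1** The null set in Theorem 2.2 cannot be removed. Repeat Case 2 with the fixed shift $u=(1,\dots,1)$, with $b_0=1$, with $\varepsilon_p\equiv\varepsilon_0$, and with the grids $u+\ell_p(\mathbb Z+\frac12)^d$. For small $\varepsilon_0$ we have $\ell_p/2\ge4H_p$, so $\Omega_0$ is certain. Lemma 3.1 then applies with $\theta=0$. Thus every level rule has, on some problem, error at least $\exp(-O(k\log\log k))$ with probability one.

## 4 Conclusion

The subproblems of Li, Wu and Long contain more information than bisection uses. For continuous inequality constrained data and almost every shift, a randomized update with fixed $\rho$ attains the error $k^{-(\theta+o(1))k}$ with probability one. Among level rules, the exponent is optimal as a function of the total number of functions. It equals $1/2$ for two to five functions and $2/(m+|J|-1)$ for more. For every instance, including those with equality constraints, global convergence is retained.

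The rates are asymptotic and count exact global solutions of (PM). They do not measure the work inside a subproblem. The lower bound does not cover methods that also use the minimizers $x_k$ or evaluate the data elsewhere.
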